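# Measuring the Strength of the Local Convexity Condition of Box QP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Chen wrote the second-order necessary condition of box-constrained quadratic programming as a matrix inequality and proved that relaxing it does not improve Shor's bound. We ask whether this condition, on its own and without branching, can improve stronger bounds. For the SDP-RLT relaxation, the stable set cuts implied by its 2×2 submatrices leave the bound unchanged on all instances with a given conflict graph if and only if that graph is perfect. The Burer–Chen constraints, together with one valid diagonal bound, strictly improve SDP-RLT on an instance with 11 variables. In the moment hierarchy with products of bound factors, the condition gives exactness at order 6 on a family of $n$-variable instances for which the first-order conditions require order $\Omega(n/\log n)$. This separation is optimal up to the logarithm, because the first-order conditions always give exactness at order $2n+1$.

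## 1 Introduction

We consider the box-constrained quadratic program

$$\nu:=\min\left\{f(x):=\tfrac12x^TQx+c^Tx\ :\ 0\le x\le e\right\},\tag{1}$$

where $Q\in\Re^{n\times n}$ is symmetric and $e$ is the vector of ones. At a local minimizer, $f$ is convex on the smallest face of the box containing that point. Burer and Chen (2011) showed that this *local convexity* condition is equivalent to

$$Q\circ ww^T\succeq0,\qquad w:=x\circ(e-x).\tag{2}$$

They found a relaxation of (2) useful within branch-and-bound. They also proved that it leaves Shor's bound unchanged at the root, even in combination with the first-order (KKT) conditions.

Yıldırım (2025) extended the first-order part of this result to the stronger SDP-RLT relaxation and to general quadratic programs, leaving second-order conditions for future work. Both results suggest that (2) is of little use without branching. So does the form of (2), which ignores $c$ and holds at every vertex. Our question is: *when does local convexity alone strengthen a relaxation, and by how much?*

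Several other lines of work are related. Over the simplex, pairwise curvature information is recorded in the convexity graph (Scozzari and Tardella, 2008). That graph has been used to derive cuts (Gondzio and Yıldırım, 2021) and, together with perfect graphs, to study exactness of the doubly nonnegative relaxation (Gökmen and Yıldırım, 2020). For box QP, Khajavirad (2026) builds strong relaxations from products of bound factors, using the sparsity and diagonal signs of $Q$. In polynomial optimization, Demmel et al. (2007) add first-order conditions to the moment hierarchy, and Nie (2015) adds first- and second-order conditions together. The general bounds of Mai (2022) on the order at which first-order hierarchies become exact are towers of exponentials. We know of no earlier separation of second-order from first-order conditions in these relaxations.

Section 2 defines the relaxations. Section 3 shows that perfection of a graph decides whether pairwise second-order cuts can improve SDP-RLT. Section 4 shows that the Burer–Chen constraints can improve SDP-RLT once their matrix variable is bounded, so Yıldırım's equivalence does not extend to this setting. Section 5 gives instances on which (2) at a constant order is stronger than the KKT conditions at nearly linear order. Section 6 shows that linear order always suffices for the KKT conditions.

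### 1.1 Notation and terminology

We write $\circ$ for the Hadamard product, $\bullet$ for the trace inner product, $e_i$ for a unit vector, and $Q_{II}$ for a principal submatrix. An objective may have a constant term, which is then carried along in its relaxations. A relaxation is *exact* if its value is $\nu$.

For a graph $G$, $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of its stable sets. If $G$ is perfect, then $\mathrm{STAB}(G)$ consists of the nonnegative vectors whose sum over each clique is at most 1 (Chvátal, 1975).

The *bound factors* are $x_i$ and $1-x_i$. We let $\mathcal C_d$ be the convex cone generated by the polynomials $gp^2$ of degree at most $d$, where $g$ is a possibly empty product of bound factors and $p$ is any polynomial. If $\mu$ is a monomial of degree $d$, then $\mu\in\mathcal C_d$ and, by telescoping, $1-\mu\in\mathcal C_d$.

## 2 Semidefinite Relaxations

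### 2.1 Relaxations (R₀), (R_W) and (R_G)

The SDP-RLT relaxation is

$$\min\left\{\tfrac12Q\bullet X+c^Tx\ :\ X\succeq xx^T,\ \ \max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\ \ \forall\, i,j\right\}.\tag{R$_0$}$$

For a feasible $(x,X)$, the symbol $w$ denotes $x-\mathrm{diag}(X)\in[0,\frac14]^n$. A pair $i\ne j$ is *tight* if $X_{ij}$ equals its lower or upper bound.

Burer and Chen relax (2) to

$$Q\circ W\succeq0,\qquad W\succeq ww^T.\tag{3}$$

These constraints see only the signs of the diagonal of $Q$.

**Proposition 2.1.** *Given $w$, system (3) has a solution $W$ if and only if $w_i=0$ whenever $Q_{ii}<0$.*

*Proof.* Necessity follows from $Q_{ii}W_{ii}\ge0$ and $W_{ii}\ge w_i^2$. For sufficiency, take $W=n\,\mathrm{Diag}(w\circ w)$. □

Thus, at any node of a branch-and-bound tree, (3) amounts to the classical rule that a variable with $Q_{ii}<0$ is binary (see Hansen et al., 1993). We consider two ways to retain more of (2).

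- **(R_W)** is (R₀) together with (3) and $\mathrm{diag}(W)\le w/4$. The new inequality linearizes $w_i(\frac14-w_i)\ge0$, just as $\mathrm{diag}(X)\le x$ linearizes $x_i(1-x_i)\ge0$.
- **(R_G)** is (R₀) together with $4w\in\mathrm{STAB}(G(Q))$. Here the *conflict graph* $G(Q)$ joins $i\ne j$ when the principal submatrix of $Q$ on $\{i,j\}$ is not positive semidefinite. The constraint is valid because (2) makes the support of $w$ stable.

### 2.2 Hierarchies (H₁) and (H₂)

We use the moment framework of Lasserre (2001), with products of constraints, and treat matrix inequalities as in Henrion and Lasserre (2006). At order $r$, we minimize $L(f)$ over linear functionals $L$ on the polynomials of degree at most $2r$, subject to $L(1)=1$ and one of the following sets of constraints.

- **(H₁)** uses only first-order information. The variables are $(x,y)$, and $z:=Qx+c+y$. We require $L(gp^2)\ge0$ for all products $g$ of the factors $x_i,1-x_i,y_i,z_i$. We also require $L(p\,x_iz_i)=L(p\,(1-x_i)y_i)=0$. Here $p$ ranges over all polynomials that the degree limit permits.
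- **(H₂)** uses only second-order information. The variables are $x$, the vector $w$ is $x\circ(e-x)$, and $r\ge2$. We require $L\ge0$ on $\mathcal C_{2r}$ and
$$L\big(p^T(Q\circ ww^T)p\big)\ge0\tag{4}$$
for all vectors $p$ of polynomials of degree at most $r-2$.

The optimal values are $\nu_1^r$ and $\nu_2^r$. Both are at most $\nu$, since evaluation at a global minimizer, with its multipliers, is feasible. For fixed $r$, both problems are semidefinite programs of polynomial size. By Yıldırım (2025), $\nu_1^1$ equals the value of (R₀).

## 3 Equivalence of (R₀) and (R_G) on Perfect Graphs

Our first lemma adapts a property that Burer and Chen proved for Shor's relaxation.

**Lemma 3.1.** *Let $(x,X)$ be optimal for (R₀). If $w_I>0$ and $I$ contains no tight pair, then $Q_{II}\succeq0$.*

*Proof.* For $v$ supported on $I$ and small $\epsilon>0$, the point $(x,X+\epsilon vv^T)$ is feasible. Hence $v^TQv\ge0$. □

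Taking $I$ to be a singleton and using Proposition 2.1, we see that (3) alone never improves (R₀). The next lemma holds for any mixture of the four ways in which a pair can be tight.

**Lemma 3.2.** *Let $(x,X)$ be feasible for (R₀). If all pairs in $K$ are tight, then $\sum_{i\in K}w_i\le\frac14$.*

*Proof.* Replacing a variable by its complement preserves feasibility, tightness and $w$. So assume that $K=\{1,\dots,k\}$ and $\frac12\ge x_1\ge\dots\ge x_k$. For $j<i$, the bounds on $X_{ij}$ are $0$ and $x_i$. Hence $X_{ij}=a_{ij}x_i$ for some $a_{ij}\in\{0,1\}$.

Choose signs $\sigma_1,\dots,\sigma_k$ in turn. Let $m_i:=\sum_{j<i}a_{ij}\sigma_j$, which is an integer. Put $\sigma_i=1$ if $m_i\le0$, and $\sigma_i=-1$ if $m_i\ge1$. In both cases $1-\sigma_i+2\sigma_im_i\le0$. Since $X\succeq xx^T$,

$$0\le\tfrac14-\sum_i\sigma_ix_i+\sum_{i,j}\sigma_i\sigma_jX_{ij}=\tfrac14-\sum_iw_i+\sum_ix_i(1-\sigma_i+2\sigma_im_i)\le\tfrac14-\sum_iw_i,$$

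where all sums are over $K$. □

**Theorem 3.3.** *If $G$ is perfect, then (R₀) and (R_G) have the same value on every instance with $G(Q)=G$. If $G$ is imperfect, there is an instance with $G(Q)=G$ on which (R_G) is exact and (R₀) is not.*

*Proof.* Let $G$ be perfect and let $(x,X)$ be optimal for (R₀). By Lemma 3.1, every edge of $G$ within the support of $w$ is tight. By Lemma 3.2, $4w$ satisfies all clique inequalities. So $4w\in\mathrm{STAB}(G)$.

Now let $G$ have a minimally imperfect induced subgraph $H$, with $k$ vertices and stability number $\alpha\ge2$. In the manner of Motzkin and Straus (1965), take

$$f(x)=9\sum_{ij\in E(G)}x_ix_j-4\sum_{i\in H}x_i(1-x_i).$$

The diagonal entries of $Q$ are 0 or 8, and its edge entries are 9. Hence $G(Q)=G$. The constraints $X_{ij}\ge0$ and $\sum_{i\in H}4w_i\le\alpha$ bound (R_G) below by $-\alpha$. This value is attained in (1) by half the incidence vector of a maximum stable set of $H$.

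By Padberg (1974), $H$ has exactly $k$ maximum stable sets, each vertex lies in $\alpha$ of them, and the matrix $A$ having their incidence vectors as rows is nonsingular. Take $0<\epsilon<\lambda_{\min}(A^TA)$ and set

$$t:=\frac{\alpha^2-\epsilon}{k(\alpha-\epsilon)},\qquad Y:=\frac{t}{\alpha-\epsilon}(A^TA-\epsilon I).$$

Then $Y$ is positive semidefinite, nonnegative and zero on edges, with $\mathrm{diag}(Y)=te$ and $Ye=kt^2e$. It follows that $Y\succeq t^2ee^T$ and $Y_{ij}\le t\le1$. Hence $x_H=te/2$ and $X_{HH}=Y/4$, extended by zeros, are feasible for (R₀). Their objective value is $-kt<-\alpha$. □

In particular, clique cuts in $w$ never improve (R₀), while odd-hole cuts can.

## 4 Comparison of (R₀) and (R_W)

For a graph $T$, let $\mathrm{TH}(T)$ be the set of vectors $\omega$ for which some $\Omega$ satisfies

$$\Omega\succeq\omega\omega^T,\qquad\mathrm{diag}(\Omega)\le\omega,\qquad\Omega_{ij}=0\quad\forall\,ij\in E(T).$$

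This compact convex set is a standard form of the theta body (Grötschel et al., 1986). Its points satisfy all clique inequalities. We first show that Lemma 3.2 cannot be strengthened to membership in this set.

**Lemma 4.1.** *For $n=11$, (R₀) has a feasible point with $4w\notin\mathrm{TH}(T)$, where $T$ is its graph of tight pairs.*

*Proof.* Given a unit vector $v_0$ and vectors $v_i$, set $x_i=\langle v_0,v_i\rangle$ and $X_{ij}=\langle v_i,v_j\rangle$. Call $v_i$ and $v_0-v_i$ the *literals* of $i$. The point is feasible if all literals have nonnegative inner products. A pair $i\ne j$ is tight if a literal of $i$ is orthogonal to a literal of $j$.

*The first six vectors.* Let $V=\Re^5$ with $\langle p,q\rangle=p^Tq/5$, and let $v_0=e$. Define

$$g_k:=e_1+\dots+e_{k-1}+\tfrac12e_k\quad(k=1,\dots,5),\qquad d:=\tfrac12e_3.$$

The $g_k$ form a basis, with $e=2(g_1-g_2+g_3-g_4+g_5)$ and $d=2g_1-2g_2+g_3$. All literals are entrywise nonnegative. The orthogonal pairs of literals are exactly

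$$(g_k,e-g_l)\ \ (k<l),\qquad(d,g_k)\ \ (k=1,2),\qquad(d,e-g_l)\ \ (l=4,5).\tag{5}$$

*The next four vectors.* Let $\phi:V\to\Re^3$ be the linear map sending $g_1,\dots,g_5$ to

$$(1,0,1),\quad(1,1,1),\quad(0,0,0),\quad(1,-1,0),\quad(1,0,0).$$

Then $\ker\phi=\mathrm{span}\{e,g_3\}$ and $\phi(d)=(0,-2,0)$. Moreover, $\phi(p)^T\phi(q)\le0$ for every pair $(p,q)$ in (5).

For small $\epsilon>0$, let $R:=I-\epsilon\phi^*\phi$. Identify $V$ with $V\oplus0$, and define an isometry from $V$ onto a subspace $V'$ of $V\oplus V$ by $p':=(Rp,(I-R^2)^{1/2}p)$. It fixes $\ker\phi$, and $V\cap V'=\ker\phi$. Also,

$$\langle p,q'\rangle=\langle p,q\rangle-\epsilon\,\phi(p)^T\phi(q).$$

For small $\epsilon$, this is nonnegative for all literals $p,q$. We may therefore add $g_1',g_2',g_4',g_5'$. Each of the ten variables so far has $4w_i=\frac15$.

*The last vector.* Define a linear functional $\xi$ on $V+V'$ as follows. On $V$, let $\xi(p)=(p_1+p_5)/2$. On $V'$, let $\xi(g_3')=\frac12$ and $\xi(g_k')=0$ for $k\ne3$. The definitions agree on $e$ and $g_3$, and $\xi$ takes values in $[0,1]$ on all literals.

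For small $\delta>0$, using one more dimension, choose $v$ with $\|v\|^2=\delta/2$ and $\langle v,p\rangle=\delta\xi(p)$ on $V+V'$. Every earlier literal $p$ has $\langle v,p\rangle\ge0$ and $\langle e-v,p\rangle\ge\frac1{10}-\delta>0$. The new variable has $w=\delta/2>0$, so the point is feasible. The new variable is tight with every member of $N:=\{d,g_1',g_2',g_4',g_5'\}$.

*Non-membership.* Suppose that $\omega=4w\in\mathrm{TH}(T)$. Take vectors with $\|a_0\|=1$, $\langle a_0,a_i\rangle=\omega_i$ and $\langle a_i,a_j\rangle=\Omega_{ij}$. The sets

$$\{g_1,g_2,g_3,g_4,g_5\},\qquad\{g_1,g_2,d,g_4,g_5\},\qquad\{g_1',g_2',g_3,g_4',g_5'\}$$

are cliques of $T$ of weight 1. For each such clique $K$, we have $\|a_0-\sum_Ka_i\|^2\le1-2+1=0$, so $a_0=\sum_Ka_i$. Adding the last two equations and subtracting the first gives $a_0=\sum_Na_i$. Taking the inner product with $a_v$ gives $2\delta=0$, a contradiction. □

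**Theorem 4.2.** *(R₀) and (R_W) have the same value when $n\le4$. There is an instance with $n=11$ on which (R_W) has a strictly larger value.*

*Proof.* Let $n\le4$ and take an optimal solution of (R₀). The graph of tight pairs on the support of $w$ has at most four vertices, so it is perfect. By Lemma 3.2, $4w$ is a convex combination $\sum\lambda_k\chi_k$ of incidence vectors of its stable sets. By Lemma 3.1, $Q\circ\chi_k\chi_k^T\succeq0$. Hence $W=\frac1{16}\sum\lambda_k\chi_k\chi_k^T$ completes a feasible solution of (R_W).

For the second claim, take the point of Lemma 4.1 and denote its $w$ by $\bar w$. By separation, there is a vector $\gamma$ with

$$4\gamma^T\bar w>\theta:=\max\{\gamma^T\omega:\omega\in\mathrm{TH}(T)\}.$$

For each edge $ij$ of $T$, let $q_{ij}$ be a product of a bound factor of $x_i$ and one of $x_j$ whose linearization vanishes at this point. Put

$$f(x)=M\sum_{ij\in E(T)}q_{ij}(x)-4\sum_i\gamma_ix_i(1-x_i).$$

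For every $M>0$, the value of (R₀) is at most $-4\gamma^T\bar w$.

A feasible solution of (R_W) has value at least $-4\gamma^Tw$ and satisfies $W_{ii}\le\frac1{16}$. The 2×2 minors of $Q\circ W$ give $M^2W_{ij}^2\le|\gamma_i\gamma_j|/4$ on the edges of $T$. As $M\to\infty$, the pairs $(4w,16W)$ remain bounded, and each limit point satisfies the system defining $\mathrm{TH}(T)$. The lower limit of the value of (R_W) is therefore at least $-\theta>-4\gamma^T\bar w$. Any sufficiently large $M$ gives the required instance. □

## 5 Comparison of (H₁) and (H₂)

**Theorem 5.1.** *For every power of two $m\ge16$, there is an instance of (1) with $n=m+1+2m(1+\log_2m)$ variables and integer data of magnitude $n^{O(1)}$ such that*

$$\nu=\nu_2^6=0,\qquad\text{while}\qquad\nu_1^r\le-n/2\quad\text{for all }1\le r\le(m-2)/8.$$

### 5.1 The instances

We start from the equation $b_1+\dots+b_m=(m+1)/2$, which has no binary solution, and add pairs of variables $(u,v)$. Local convexity will force each pair onto the boundary of the unit square, where $uv=\max\{0,u+v-1\}$. The resulting piecewise linear functions allow (H₂) to certify that partial sums of the $b_i$ are integers. The KKT conditions, in contrast, allow each pair to remain at a saddle point. Fearnley et al. (2023) also encode piecewise linear functions in box QP, but through the first-order conditions.

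The *blocks* are $\{1,\dots,m\}$ and the sets obtained from it by repeated halving, down to singletons. The variables are $b_1,\dots,b_m$, a variable $s$, and a pair $u_{Bk},v_{Bk}$ for each block $B$ and each $k=1,\dots,|B|$. Define

$$S_B:=\sum_{i\in B}b_i,\qquad\ell_{Bk}:=S_B-k+\tfrac12,\qquad h_{Bk}:=2m(u_{Bk}+v_{Bk}-1)-\ell_{Bk},$$

$$h_0:=\sum_{i=1}^mb_i-\tfrac{m+1}2s,\qquad P:=h_0^2+\sum_{B,k}h_{Bk}^2+s(1-s)+\sum_ib_i(1-b_i).$$

For a parameter $M\ge1$, the objective is

$$f:=MP+\sum_{B,k}u_{Bk}v_{Bk}-ns.\tag{6}$$

The point $b=0$, $s=0$, $u=0$, $v_{Bk}=1+\ell_{Bk}/(2m)$ lies in the box and has value zero. So $\nu\le0$.

### 5.2 Exactness of (H₂) at order 6

**Proposition 5.2.** *There is an absolute integer constant $C$ such that every $L$ feasible for (H₂) at order 6 on instance (6) satisfies $L(s)\le m^CL(P)$.*

*Proof.* Since $L(P)\ge0$, we may assume that $L(s)>L(P)$. Put $\eta:=\sqrt{L(P)/L(s)}<1$. We will show that $1\le m^{O(1)}\eta$. All implied constants are absolute, and none depends on $M$.

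*Step 1: negligible polynomials.* Each pair $(u,v)$ has $Q_{uu}+Q_{vv}-2Q_{uv}=-2$. Apply (4) with $p_u=w_v$, $p_v=-w_u$ and all other entries zero. This gives $L(w_u^2w_v^2)\le0$, and hence $L(w_uw_v)=0$ by Cauchy–Schwarz. We make no further use of (4).

Let $\tilde L(p):=L(sp)/L(s)$. Then $\tilde L(1)=1$, and $0\le\tilde L(g)\le L(g)/L(s)$ for $g\in\mathcal C_{11}$. Therefore $\tilde L(w_uw_v)=0$, and $\tilde L$ is at most $\eta^2$ on each of $h_0^2$, $h_{Bk}^2$ and $b_i(1-b_i)$. Also $\tilde L(1-s)=L(s(1-s))/L(s)\le\eta^2$.

Call $q$ *negligible* if $|\tilde L(q\mu)|\le m^{O(1)}\eta$ for all monomials $\mu$ with $\deg(q\mu)\le10$. Each $h\in\{h_0,h_{Bk}\}$ is negligible, because

$$\tilde L(h\mu)^2\le\tilde L(h^2\mu)\,\tilde L(\mu)\le\tilde L(h^2)\le\eta^2.$$

A product $g$ of bound factors is negligible as soon as $\tilde L(g)\le m^{O(1)}\eta$, because $0\le\tilde L(g\mu)\le\tilde L(g)$. This covers $1-s$, $b_i(1-b_i)$ and $w_uw_v$.

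Fix a block of size $N$ and drop its subscript. For $1\le k\le N$, set

$$\rho_k:=2m\,u_kv_k,\qquad\bar\rho_k:=2m(1-u_k)(1-v_k).$$

Then $\rho_k-\bar\rho_k=\ell_k+h_k$, and $\rho_k\bar\rho_k=4m^2w_{u_k}w_{v_k}$ is negligible. For $j<k$,

$$\rho_k\bar\rho_j\,(k-j+\bar\rho_j+\rho_k)=\rho_k\bar\rho_j\,(\rho_j+\bar\rho_k-h_j+h_k).$$

Under $\tilde L$, the left side is at least $\tilde L(\rho_k\bar\rho_j)$. Every term on the right has a negligible factor. Hence $\rho_k\bar\rho_j$ is negligible too.

Write $p\equiv q$ if $p-q$ is a linear combination, with coefficients of total magnitude $m^{O(1)}$, of monomial multiples of degree at most 10 of the negligible polynomials just listed. Write $p\lesssim q$ if $q-p\equiv g$ for some $g\in\mathcal C_{10}$. Then

$$p\lesssim q\quad\Longrightarrow\quad\tilde L(p)\le\tilde L(q)+m^{O(1)}\eta.\tag{7}$$

The *degree* of a relation is the largest degree of a term used in it. We record degrees below so that each later multiplication can be seen to stay within 10.

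*Step 2: three relations for each block.* Extend the formula for $\ell_k$ to $k=0,N+1$, and set

$$\rho_0:=S+\tfrac12,\qquad\bar\rho_0:=0,\qquad\rho_{N+1}:=0,\qquad\bar\rho_{N+1}:=N+\tfrac12-S.$$

All $\rho_k$ and $\bar\rho_k$ lie in $\mathcal C_2$. They satisfy $\rho_k-\bar\rho_k\equiv\ell_k$ and $\rho_k\bar\rho_j\equiv0$ for $0\le j\le k\le N+1$. Define

$$a:=4S^2-8\sum_{k=1}^N\rho_k,\qquad\beta_j:=4\rho_j\bar\rho_{j+1},\qquad\beta:=\sum_{j=0}^N\beta_j,\qquad\gamma:=4\sum_{j=0}^N\beta_j(S-j)^2.$$

Thus $a$ is quadratic, $\beta_j,\beta\in\mathcal C_4$ and $\gamma\in\mathcal C_6$. When $\rho_k=\max\{0,\ell_k\}$ for all $k$, the quantity $a$ equals $4\,\mathrm{dist}(S,\mathbb Z)^2$. We claim that, for $0\le j\le N$,

$$4(S-j)^2-a\equiv8\sum_{k=1}^j\bar\rho_k+8\sum_{k=j+1}^N\rho_k\qquad\text{(degree 2)},\tag{8a}$$

$$\beta\equiv1-a\qquad\text{(degree 4)},\tag{8b}$$

$$\gamma\equiv a-a^2\qquad\text{(degree 6)}.\tag{8c}$$

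Relation (8a) follows from $(S-j)^2-S^2=-2\sum_{k=1}^j\ell_k$. For (8b), observe that

$$\rho_j\bar\rho_{j+1}\equiv\rho_j\rho_{j+1}-\ell_{j+1}\rho_j\equiv\ell_j\rho_{j+1}-\ell_{j+1}\rho_j.$$

Summing over $j$ gives $\frac14-S^2+2\sum_{k=1}^N\rho_k=(1-a)/4$. For (8c), multiply (8a) by $\beta_j$. Every term on the right is then $\equiv0$. Summing over $j$ gives $\gamma\equiv a\beta\equiv a-a^2$.

*Step 3: induction over the blocks.* For a singleton $\{i\}$, relation (8a) with $j=0$ and $j=1$ gives

$$a=(1-b_i)a+b_ia\lesssim4(1-b_i)b_i^2+4b_i(1-b_i)^2\equiv0.$$

For a larger block, mark the quantities of its two halves by $'$ and $''$. By (8a), for $0\le i,j\le N/2$,

$$a\lesssim4(S-i-j)^2\lesssim8(S'-i)^2+8(S''-j)^2.$$

Multiply by $\beta_i'\beta_j''$ and sum. Using (8c) and then (8b),

$$a\beta'\beta''\lesssim2\gamma'\beta''+2\gamma''\beta'\lesssim2a'\beta''+2a''\beta'\equiv2(a'+a'')-4a'a''.\tag{9}$$

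Next let $q:=a'+a''-a'a''$. By (8c),

$$q\equiv\gamma'+\gamma''+\big((a')^2-a'a''+(a'')^2\big)\in\mathcal C_6,$$

so $0\lesssim\beta q$. By (8b),

$$a-q\lesssim a-q+\beta q\equiv a(1-q)\equiv a\beta'\beta''.\tag{10}$$

Finally, (8c) gives $-2a'a''\lesssim(a')^2+(a'')^2\lesssim a'+a''$. Combining this with (9) and (10),

$$a\lesssim3(a'+a'')-5a'a''\lesssim\tfrac{11}2(a'+a'').$$

Let $A_t$ be the largest value of $\tilde L(a)$ over blocks of size $2^t$. By (7), $A_0\le m^{O(1)}\eta$ and $A_{t+1}\le11A_t+m^{O(1)}\eta$. Since $11^{\log_2m}\le m^4$, the full block satisfies $\tilde L(a)\le m^{O(1)}\eta$.

*Step 4: the full block.* Here $S-\frac{m+1}2=h_0-\frac{m+1}2(1-s)\equiv0$. So $4(S-j)^2\equiv(m+1-2j)^2$, which is at least 1 because $m$ is even. Hence

$$1-a\equiv\beta\lesssim\gamma\lesssim a.$$

By (7) and Step 3, $1\le m^{O(1)}\eta$. □

Take $M=4nm^C$. The data of (6) are then integers of magnitude $n^{O(1)}$. Every feasible $L$ satisfies $L(f)\ge ML(P)-nL(s)\ge0$. Thus $0\le\nu_2^6\le\nu\le0$, which proves the first assertion of Theorem 5.1.

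### 5.3 Inexactness of (H₁)

We use the following case of the knapsack lower bound of Grigoriev (2001).

**Lemma 5.3.** *For even $m\ge4$, there is a linear functional $\Gamma$ on the polynomials in $b_1,\dots,b_m$ of degree at most $m-2$ such that $\Gamma(1)=1$, $\Gamma$ is nonnegative on squares, and $\Gamma$ vanishes on the multiples of $b_i^2-b_i$ and of $\sum_ib_i-\frac{m+1}2$.*

We express all variables as polynomials in $b$. Set $s=1$ and

$$u_{Bk}=v_{Bk}=t_{Bk}:=\frac{4mM(2m+\ell_{Bk})}{16m^2M+1}.$$

Each $t_{Bk}$ is affine in $b$ and takes values in $[0,\frac34]$ on $[0,1]^m$. Substitution gives $h_{Bk}=-t_{Bk}/(4mM)$. So the partial derivatives of $f$ with respect to $u_{Bk}$ and $v_{Bk}$ vanish. The others are

$$\frac{\partial f}{\partial b_i}=M(1-2b_i)+\tau_i+2Mh_0,\qquad\frac{\partial f}{\partial s}=-M-n-(m+1)Mh_0,$$

where $\tau_i:=\frac1{2m}\sum_{B\ni i}\sum_kt_{Bk}$. This sum has $2m-1$ terms, so $\tau_i$ takes values in $[0,1]$.

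Set $y_{b_i}=b_i(M-\tau_i)$ and $y_s=M+n$, and set the other entries of $y$ to zero. Modulo $h_0$, we obtain $z_{b_i}=(1-b_i)(M+\tau_i)$, and all other entries of $z$ vanish. The whole substitution has degree at most two. For $8r\le m-2$, define $L$ by making this substitution and applying $\Gamma$.

We check feasibility modulo $h_0$ and the $b_i^2-b_i$. All complementarity products vanish. Each factor $x_i,1-x_i,y_i,z_i$ becomes a product of at most two affine functions that are nonnegative on $[0,1]^m$. Such a function is a nonnegative combination of $1$, the $b_i$ and the $1-b_i$, and is therefore congruent to a sum of squares of affine functions. Hence every $gp^2$ of degree at most $2r$ becomes congruent to a sum of squares. No polynomial used has degree above $8r$. So $L$ is feasible for (H₁) at order $r$.

The same argument applied to $(\frac34-t_{Bk})(\frac34+t_{Bk})$ gives $\Gamma(t_{Bk}^2)\le\frac9{16}$. There are fewer than $n/2$ pairs, so

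$$L(f)=\Big(1+\frac1{16m^2M}\Big)\sum_{B,k}\Gamma(t_{Bk}^2)-n\le-\frac n2.$$

This completes the proof of Theorem 5.1. □

## 6 Exactness of (H₁) at Linear Order

In Theorem 5.1 we have $m=\Theta(n/\log n)$. We now show that no instance, however degenerate, requires more than linear order. Grouping terms by critical value follows Demmel et al. (2007). The degree stays small because we use products of the linear constraints in place of interpolating polynomials.

**Theorem 6.1.** *Every instance of (1) satisfies $\nu_1^{2n+1}=\nu$.*

*Proof.* Let $L$ be feasible at order $2n+1$. List the factors $x_i,1-x_i,y_i,z_i$ as $\ell_1,\dots,\ell_{4n}$. They form $2n$ complementary pairs $(j,j')$, namely $(x_i,z_i)$ and $(1-x_i,y_i)$. For an index set $T$, let

$$g_T:=\prod_{j\in T}\ell_j,\qquad F_T:=\{(x,y)\in\Re^{2n}:\ell_j=0\ \ \forall\,j\notin T\}.$$

Call $T$ *admissible* if it contains no complementary pair, so that $|T|\le2n$. Call it *consistent* if, in addition, $F_T\ne\emptyset$.

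If $T$ is admissible and $F_T=\emptyset$, then 1 is a linear combination of the $\ell_j$ with $j\notin T$. So $g_T$ is a linear combination of the $g_{T\cup\{j\}}$. Starting from $g_\emptyset=1$ and repeating, we obtain

$$1=\sum_{T\text{ consistent}}c_Tg_T+q,\tag{11}$$

where the $c_T$ are scalars and $q$ is a sum of multiples of complementarity products, each of degree at most $2n+1$.

Let $T$ be consistent, and let bars denote values at a point of $F_T$. Since $f$ is quadratic and $\nabla f=z-y$,

$$2(f-\bar f)=\sum_{(j,j')}(\ell_j-\bar\ell_j)(\ell_{j'}+\bar\ell_{j'}).$$

Every pair has a member outside $T$. Hence $\bar\ell_j\bar\ell_{j'}=0$, and $f$ has a constant value $f_T$ on $F_T$. If $\bar\ell_j\ne0$, then $j\in T$, so $g_T\ell_{j'}$ is divisible by a complementarity product. The same holds with $j$ and $j'$ exchanged. Expanding the sum therefore gives

$$L\big(p\,g_T(f-f_T)\big)=0\qquad\text{whenever }\deg p\le2n.\tag{12}$$

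We claim that $L(g_T^2)=0$ if $T$ is consistent and $f_T<\nu$. We use downward induction on $|T|$. No point of $F_T$ has $x$ in the box. By Farkas' lemma, $1+\psi=\sum_{j\notin T}\kappa_j\ell_j$, where $\psi$ is a nonnegative combination of bound factors. So

$$L(g_T^2)\le\sum_{j\notin T}\kappa_jL(g_Tg_{T\cup\{j\}}).$$

If $T\cup\{j\}$ is inadmissible, its term vanishes by complementarity. Otherwise $F_{T\cup\{j\}}\supseteq F_T$, so $T\cup\{j\}$ is consistent with the same value $f_T$. Its term then vanishes by induction and Cauchy–Schwarz. This proves the claim.

Now let $p_\lambda:=\sum_{f_T=\lambda}c_Tg_T$. By (12), $L(fp_\lambda p_\mu)$ equals both $\lambda L(p_\lambda p_\mu)$ and $\mu L(p_\lambda p_\mu)$. So $L(p_\lambda p_\mu)=0$ for $\lambda\ne\mu$. By (11), $L(p_\lambda)=L(p_\lambda^2)\ge0$ and $\sum_\lambda L(p_\lambda)=1$. By the claim and Cauchy–Schwarz, $L(p_\lambda)=0$ for $\lambda<\nu$. Using (11) and (12) once more,

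$$L(f)=\sum_\lambda\lambda L(p_\lambda)\ge\nu.\qquad\square$$

## 7 Conclusion

Local convexity can strengthen relaxations of box QP without branching or first-order information. For SDP-RLT, its pairwise stable set cuts can help precisely when the conflict graph is imperfect, and its semidefinite form can help once $W$ is bounded. At order 6, it solves instances on which the KKT hierarchy needs an order within a logarithmic factor of its worst case.

The separating instances are specially constructed, and we make no claim about typical ones. In particular, the gap guaranteed by Theorem 5.1 is only an inverse polynomial fraction of the largest coefficient. We have not determined whether the logarithm can be removed, whether an order below 6 gives a similar separation, or whether (R_W) can improve on (R₀) for $5\le n\le10$.
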